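# The Price of Tokenizing a DeepMDP: A Sharp Law for Discrete Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many world models encode each state as a discrete token and predict the next token with the log-loss. A DeepMDP instead uses a continuous latent space and a Wasserstein loss. One might expect a large, well-chosen codebook to remove the difference, at least when the environment has neither noise nor chaos. We show that it does not, and we determine the cost. For deterministic motion on a compact connected Lie group whose actions have a spectral gap, the least log-loss over $k$ steps, among all tokenizers that predict the reward accurately and all sequence models, is $d\log k+O(1)$. Here $d$ is the dimension of the state space modulo bisimulation. For stochastic encoders of finite rate, the answer is $\frac d2\log k+O(1)$. On simple groups and tori the gap is the exact criterion: without it, both infima are zero. Thus planar rotations can be tokenized at no cost, while a rigid body in space can cost $3\log k$. We also show that no finite frame stack or context removes the loss, and that for sufficiently sparse rewards the global optimum of the tokenized DeepMDP objective is the collapsed representation.

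## 1. Introduction

A latent space model replaces the states of a Markov Decision Process (MDP) by simpler ones, from which it predicts rewards and next latent states. Gelada et al. (2019) call a model trained on these two losses a *DeepMDP*, and prove that small losses give accurate value functions. They depart from state aggregation by making the latent space continuous and measuring transition errors with the Wasserstein metric. They also give value bounds for the Total Variation (TV), and use these to justify training by likelihood.

Such guarantees help only if the losses can be made small. Many later world models use discrete tokens and a classification loss (Micheli et al., 2023; Scannell et al., 2025), and the choice between discrete and continuous models is still studied by experiment (Parisot et al., 2026). This raises a basic question. *If an environment has an exact, low-dimensional DeepMDP, does it have a discrete latent model with small reward loss and small log-loss?*

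For chaotic dynamics, Kolmogorov–Sinai entropy is a classical obstruction. We study the most favorable case, in which the dynamics are deterministic, fully observed and distance-preserving. Consider an agent that turns an object through one of a few fixed angles. In the plane, Dirichlet's approximation theorem gives fine grids that every action maps almost exactly to themselves, so the next token is almost always predictable. For rotations in space, we prove that no codebook achieves this, whatever the number and shape of its cells. The table gives the infimum of each loss over encoders that predict the reward accurately.

| Encoder and transition loss | Planar rotations | Spatial rotations (Example 1) |
|---|---|---|
| Tokens, Wasserstein loss | $0$ | $0$ |
| Finite-rate stochastic codes, KL loss over $k$ steps | $0$ | $\frac32\log k+O(1)$ |
| Tokens, log-loss over $k$ steps | $0$ | $3\log k+O(1)$ |

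The difficulty is uniformity over encoders. Logarithmic laws for a fixed, regular observation model are classical. Here the encoder is an arbitrary measurable map chosen after $k$, and the planar case shows that this freedom can remove the loss entirely.

Section 2 defines the setting. Section 3 states the sharp law and its converse. Section 4 treats per-step losses, frame stacking, the TV loss and collapse. Sections 5 and 6 discuss earlier work and consequences. All proofs are in Appendix A.

## 2. Background

### 2.1 Isometric Markov Decision Processes

Let $G$ be a compact connected Lie group, with a bi-invariant Riemannian metric and Haar probability measure $\mu$. Integrals over $G$ are taken with respect to $\mu$.

**Definition 1.** An *isometric MDP* has state space $G$ and a finite action set $\mathcal A\subset G$. The set $\mathcal A$ contains the identity $e$, is closed under inverses, and generates a dense subgroup. Action $a$ moves state $s$ to $as$. The reward $\mathcal R:G\to[0,1]$ is Lipschitz and not constant.

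Losses are measured under the stationary distribution of the uniformly random policy. Thus $S_0\sim\mu$ and $S_t=A_tS_{t-1}$, with independent uniform actions $A_t$. We extend the trajectory to negative times and write $A$ for the whole action sequence. Entropy $H$ and mutual information $I$ are in nats.

### 2.2 Latent Space Models

An *encoder* $\phi$ is a Markov kernel from $G$ to a standard Borel space. It produces codes $Z_t\sim\phi(\cdot|S_t)$, independently given the trajectory. It has *finite rate* if $I(S_0;Z_0)<\infty$. A *tokenizer* is a deterministic encoder with finitely many values. Finite-rate encoders also include bounded embeddings with Gaussian noise, and tokenizers applied to a noisy rendering of the state.

The reward loss, and the transition loss with $k$ codes of context, are

$$
L_{\mathcal R}(\phi)=\inf_{\bar{\mathcal R}}\mathbb E\,\big|\mathcal R(S_0)-\bar{\mathcal R}(Z_0)\big|,
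$$

$$
\ell_k(\phi)=\inf_{\bar{\mathcal P}}\mathbb E\,\mathrm{KL}\big(\phi(\cdot|S_k)\,\big\|\,\bar{\mathcal P}(\cdot|Z_{0:k-1},A)\big)=I(S_0;Z_k\mid Z_{0:k-1},A).
$$

The infima range over all measurable predictors, and we may take $\bar{\mathcal R}\in[0,1]$. The quantity $\ell_1$ is the local DeepMDP transition loss with the KL divergence. For a tokenizer, $\ell_k$ is the best possible next-token cross-entropy.

By conditional independence, $\ell_k=I(S_0;Z_0|A)-I(Z_k;Z_{0:k-1}|A)$. Stationarity then shows that $\ell_k$ is nonincreasing in $k$. The loss of the best sequence model over $k$ steps is

$$
\Lambda_k(\phi)=\ell_1+\dots+\ell_k=I(S_0;Z_{1:k}\mid Z_0,A).
$$

Let $L_0=\min_c\mathbb E|\mathcal R(S_0)-c|>0$ be the reward loss of a constant encoder. We call $\Delta(\phi)=L_0-L_{\mathcal R}(\phi)$ the *reward gain* of $\phi$.

### 2.3 Spectral Gap

Define the self-adjoint operator $Tf(s)=|\mathcal A|^{-1}\sum_{a}f(as)$ on $L^2(\mu)$. The *spectral gap* $\kappa\in[0,1)$ is one minus the norm of $T$ on functions of mean zero.

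On a torus, $\kappa=0$. If $G$ is simple (has a simple Lie algebra) and the matrices $\mathrm{Ad}\,a$ have algebraic entries in some basis, then $\kappa>0$ (Bourgain & Gamburd, 2008; Benoist & de Saxcé, 2016). This covers every action set in $SO(3)$ with rational entries that satisfies Definition 1.

**Example 1.** Let $G=SO(3)$ be the orientations of a rigid body. The seven actions are the identity and the rotations by $\pm\arccos(-3/5)$ about the coordinate axes. By Lubotzky et al. (1986), the sum of the six rotation operators has norm at most $2\sqrt5$ on mean-zero functions. Hence $\kappa\ge(6-2\sqrt5)/7>1/5$. The reward is any Lipschitz function into $[0,1]$ with a unique maximizer.

### 2.4 Bisimulation

In a deterministic MDP, two states are bisimilar when every action sequence yields the same rewards from both (Givan et al., 2003). By density and continuity, $s$ and $s'$ are bisimilar exactly when $s^{-1}s'$ lies in the closed subgroup

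$$
G_{\mathcal R}=\{u:\mathcal R(su)=\mathcal R(s)\text{ for all }s\}.
$$

The bisimulation classes therefore form the manifold $G/G_{\mathcal R}$. We write $d\ge1$ for its dimension. In Example 1, $d=3$.

With the Wasserstein loss, these environments pose no difficulty.

**Proposition 1.** *An isometric MDP has a DeepMDP in some $\mathbb R^N$ with zero losses, a Lipschitz reward model and linear isometric transitions. Rounding its encoder to a grid of width $\delta$ gives a tokenizer whose global reward and Wasserstein losses are $O(\delta)$.*

## 3. Trajectory Loss Bounds

Let $\Lambda_k^{\rm tok}(\varepsilon)$ be the infimum of $\Lambda_k(\phi)$ over all tokenizers with $L_{\mathcal R}(\phi)\le\varepsilon$. Define $\Lambda_k^{\rm enc}(\varepsilon)$ in the same way over all finite-rate encoders. Neither infimum limits the size of the codebook or the rate.

### 3.1 The Scaling Law

Our main result determines both quantities up to an additive constant.

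**Theorem 1.** *Suppose $\kappa>0$. There are $\varepsilon_0>0$ and $C<\infty$, depending only on $G$ and $\mathcal R$, such that for all $0<\varepsilon\le\varepsilon_0$ and $k\ge1$,*

$$
d\log(\kappa k)-C\ \le\ \Lambda_k^{\rm tok}(\varepsilon)\ \le\ d\log k+C,
$$

$$
\tfrac d2\log(\kappa k)-C\ \le\ \Lambda_k^{\rm enc}(\varepsilon)\ \le\ \tfrac d2\log k+C.
$$

The upper bounds come from rounding the exact DeepMDP to a grid, or adding Gaussian noise to it. Learning the encoder can therefore save only a bounded number of nats over an entire trajectory, however long it is.

The lower bound has three steps.

1. Each encoder defines a pseudometric on $G$, which measures how well its codes distinguish two trajectories driven by the same actions. The gap implies that $k$ tokens resolve this pseudometric to scale about $1/(\kappa k)$ (Lemma 2).
2. The pseudometric may be very irregular, but reward accuracy forces it to retain the topology of a $d$-cube. A theorem on Urysohn width then gives $d$-dimensional packings at every scale (Lemma 3).
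3. These packings show that a single token leaves about $d\log(\kappa k)$ nats undetermined at that scale (Lemma 4).

### 3.2 Necessity of the Spectral Gap

**Theorem 2.** *Suppose that $G$ is a torus, or that $G$ is simple and $\kappa=0$. Then there are tokenizers $\phi_j$ with $L_{\mathcal R}(\phi_j)\to0$ and $\ell_1(\phi_j)\to0$. Consequently $\Lambda_k^{\rm tok}(\varepsilon)=\Lambda_k^{\rm enc}(\varepsilon)=0$ for all $k$ and all $\varepsilon>0$.*

For simple groups and tori there are thus only two possibilities. The cost of accurate tokenization is either identically zero or $d\log k+O(1)$.

It is conjectured that every dense generating set of a compact simple group has a gap (see Benoist & de Saxcé, 2016). By Theorems 1 and 2, this conjecture for finite action sets is equivalent to the statement that no isometric MDP on such a group can be tokenized at zero cost.

## 4. Local Loss Bounds

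The next results concern the loss per step. They have explicit constants and apply to every encoder with positive reward gain.

### 4.1 Finite Context Bound

An encoder with *window* $m$ draws $Z_t\sim\phi(\cdot|S_{t-m+1},\dots,S_t)$, as in frame stacking. It has finite rate if $I(S_{1-m:0};Z_0)<\infty$. The definitions of $L_{\mathcal R}$, $\Delta$ and $\ell_k$, and the monotonicity of $\ell_k$, carry over unchanged.

**Theorem 3.** *For every finite-rate encoder with window $m$ and every context length $k$,*

$$
\ell_k(\phi)\ \ge\ \frac{\kappa\,\Delta(\phi)^2}{512\,(k+m-1)}.
$$

The order $1/k$ is optimal when $\kappa>0$. Indeed, a fine grid tokenizer satisfies both bounds of Theorem 1 for all $k$, so $k\ell_{2k}\le\Lambda_{2k}-\Lambda_k=O(1)$.

### 4.2 Beyond the KL Divergence

For a tokenizer, let $L_{\rm TV}(\phi)$ be the least local DeepMDP transition loss under the Total Variation. It equals the least probability of mispredicting $Z_1$ from $(Z_0,A_1)$.

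**Theorem 4.** *Every tokenizer satisfies*

$$
\ell_1(\phi)\ge\frac{\kappa\,\Delta(\phi)}{32},\qquad L_{\rm TV}(\phi)\ge\frac{\kappa^2\Delta(\phi)}{80}.
$$

In particular, for small $\varepsilon$, Example 1 has no finite $\varepsilon$-homogeneous partition in the sense of Dean et al. (1997). This remains true when errors are averaged over states.

### 4.3 Representation Collapse

Gelada et al. observed that their two losses compete, and that training is drawn to a constant representation as a local minimum. For tokenizers, collapse can be the global minimum.

**Corollary 1.** *Suppose $\kappa>0$. For every weight $\beta>0$ there is $p>0$, depending only on $\kappa$ and $\beta$, with the following property. If $\mathbb E\,\mathcal R(S_0)\le p$, then the tokenizers minimizing $L_{\mathcal R}+\beta\ell_1$ are exactly those that are constant almost everywhere.*

This applies to a goal-reaching task with a small enough goal region. On a torus, by contrast, the infimum of the same objective is $0<L_0$, so collapse is never optimal.

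## 5. Related Work

Approximate state aggregation bounds the value lost by a given partition (Dean et al., 1997; Abel et al., 2016). Analyses of self-prediction study its bias in stochastic environments (Ni et al., 2024; Jiang, 2024), or its sample complexity when an exact latent model belongs to the model class (Amortila et al., 2024). Our obstruction persists with deterministic dynamics and unlimited data. Asadi et al. (2018) illustrate that TV and KL ignore geometry on a fixed state space, which leaves open whether re-encoding helps. Kuang et al. (2026) bound the metric error of quantized rollouts, in the spirit of Proposition 1.

Logarithmic growth of predictive loss in a fixed parametric family is due to Rissanen (1984) and Clarke & Barron (1990). Lemma 2 starts from the Hellinger lower bound of Haussler & Opper (1997), and uses the operator estimate behind expander-walk bounds (Ajtai et al., 1987). What we add is a weighting at both ends of the trajectory. It cancels the information in a single code, which can be arbitrarily large, and so makes a uniform bound possible.

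Approximating dynamics by permutations of cells goes back to Katok & Stepin (1967). Combining a gap for left translations with the commuting right translations is an idea from rigidity theory, as in Ioana (2016). Our topological input is a theorem of Liokumovich et al. (2022), conjectured by Guth, with a short proof by Papasoglu (2020). Theorem 2 uses random-hyperplane hashing (Charikar, 2002). We know of no earlier result that determines the latent prediction loss after optimizing over all encoders, or that characterizes its vanishing by a spectral gap.

## 6. Discussion on Model-Based RL

Gelada et al. argued that the Wasserstein metric is special because their representation bounds did not extend to other metrics. Our results give a separation that no sharper analysis can remove. In Example 1, the grid tokenizers drive the Wasserstein loss to zero, while the TV and KL losses of all accurate tokenizers stay bounded below. The value bound obtained from likelihood training through Pinsker's inequality can then never certify more than a fixed accuracy.

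These are statements about losses and their minimizers. They do not say that tokens are useless for control, since Proposition 1 and the Wasserstein value bounds show otherwise. They say that a finite-rate model needs either a geometric loss or growing memory for its loss to vanish.

Three cases remain outside our results: stochastic dynamics, recurrent encoders with unbounded memory, and groups without a gap that are neither simple nor tori.

## 7. Conclusions

An exact continuous DeepMDP need not be approximable in log-loss by discrete ones. For isometric dynamics with a spectral gap, each dimension of the bisimulation quotient costs $\log k$ nats over $k$ steps, or half as much with a stochastic encoder. On simple groups and tori, the gap decides whether there is any cost at all.

## References

- Abel, Hershkowitz & Littman (2016). Near optimal behavior via approximate state abstraction. *ICML*.
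- Ajtai, Komlós & Szemerédi (1987). Deterministic simulation in LOGSPACE. *STOC*.
- Amortila, Foster, Jiang, Krishnamurthy & Mhammedi (2024). Reinforcement learning under latent dynamics. arXiv:2410.17904.
- Asadi, Misra & Littman (2018). Lipschitz continuity in model-based reinforcement learning. *ICML*.
- Basu, Pollack & Roy (2005). On the Betti numbers of sign conditions. *Proc. AMS* 133.
- Benoist & de Saxcé (2016). A spectral gap theorem in simple Lie groups. *Invent. Math.* 205.
- Bourgain & Gamburd (2008). On the spectral gap for finitely-generated subgroups of SU(2). *Invent. Math.* 171.
- Charikar (2002). Similarity estimation techniques from rounding algorithms. *STOC*.
- Clarke & Barron (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory* 36.
- Dean, Givan & Leach (1997). Model reduction techniques for computing approximately optimal solutions for Markov decision processes. *UAI*.
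- Gelada, Kumar, Buckman, Nachum & Bellemare (2019). DeepMDP: Learning continuous latent space models for representation learning. *ICML*; arXiv:1906.02736.
- Givan, Dean & Greig (2003). Equivalence notions and model minimization in Markov decision processes. *Artif. Intell.* 147.
- Haussler & Opper (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25.
- Ioana (2016). Orbit equivalence and Borel reducibility rigidity for profinite actions with spectral gap. *JEMS* 18.
- Jiang (2024). A note on loss functions and error compounding in model-based reinforcement learning. arXiv:2404.09946.
- Katok & Stepin (1967). Approximations in ergodic theory. *Russian Math. Surveys* 22.
- Kuang, Dagade, Le Lidec, Maes, Balestriero & LeCun (2026). LpWM: A case for sparse representations in world models. arXiv:2608.22764.
- Liokumovich, Lishak, Nabutovsky & Rotman (2022). Filling metric spaces. *Duke Math. J.* 171; arXiv:1905.06522.
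- Lubotzky, Phillips & Sarnak (1986). Hecke operators and distributing points on the sphere I. *Comm. Pure Appl. Math.* 39.
- Micheli, Alonso & Fleuret (2023). Transformers are sample-efficient world models. *ICLR*.
- Mostow (1957). Equivariant embeddings in Euclidean space. *Ann. Math.* 65.
- Ni et al. (2024). Bridging state and history representations: Understanding self-predictive RL. *ICLR*.
- Papasoglu (2020). Uryson width and volume. *GAFA* 30.
- Parisot, Fernandez Pradier, Bignell, Valcarcel Macua & Hofmann (2026). Beyond visual fidelity: Comparing categorical and continuous world models. arXiv:2611.27870.
- Rissanen (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory* 30.
- Scannell et al. (2025). Discrete codebook world models for continuous control. arXiv:2503.00653.

# Appendix

## A. Proofs

### A.1 The Geometry of an Encoder

To treat Theorems 1 and 3 together, we allow an encoder to cover several time steps. A *block encoder* is a finite-rate encoder with input $S\sim\mu$ and output $W$, together with a measurable map $g$ from outputs to $G$ such that $g(W)S\sim\mu$. We think of $S$ and $g(W)S$ as the first and last states of the block. An ordinary encoder is the case $g\equiv e$.

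Let $\nu$ be the law of $W$. Since the rate is finite, $(S,W)$ has a density $q(w|s)$ with respect to $\mu\times\nu$. For $u\in G$, define

$$
\rho(u)=\tfrac12\iint|q(w|s)-q(w|su)|\,ds\,d\nu(w),
$$

$$
\eta(u)=1-\iint\sqrt{q(w|s)\,q(w|su)}\,ds\,d\nu(w).
$$

Invariance of $\mu$ gives $\rho(u^{-1})=\rho(u)$ and $\rho(uv)\le\rho(u)+\rho(v)$. Continuity of translation in $L^1$ shows that $\rho$ is continuous. Thus $\rho(x^{-1}y)$ is a continuous left-invariant pseudometric on $G$. Moreover,

$$
\mathrm{TV}\big(\mathrm{Law}(Su,W),\ \mathrm{Law}(S,W)\big)=\rho(u).\tag{1}
$$

The standard comparison of TV and Hellinger distances gives $\eta\ge\rho^2/2$. For a tokenizer, $\eta(u)=\rho(u)=\Pr(\phi(S)\ne\phi(Su))$.

Write $\rho^*=\max_u\rho(u)$. Suppose $\bar{\mathcal R}(W)\in[0,1]$ predicts $\mathcal R(g(W)S)$ with mean absolute error $L$. By (1),

$$
\mathbb E\big|\mathcal R(g(W)Su)-\bar{\mathcal R}(W)\big|\le L+\rho(u).\tag{2}
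$$

If $u$ is drawn independently from $\mu$, then $g(W)Su$ has law $\mu$ and is independent of $W$. Averaging (2) over $u$ therefore gives

$$
\rho^*\ge L_0-L.\tag{3}
$$

Finally, let $S'$ be a conditionally independent copy of $S$ given $W$, and put $U=S^{-1}S'$. Given $(S,W)=(s,w)$, the density of $U$ is $u\mapsto q(w|su)$.

**Lemma 1.** $\mathbb E\rho(U)\ge\rho^*/8$.

*Proof.* Since $G$ is connected, some $u$ has $\rho(u)=t$, where $t=\rho^*/2\le1/2$. Apply (1) to $(S',W)$, and then draw $S$ from its conditional law given $W$. This shows that the laws of $U$ and $Uu$ are within TV distance $t$.

Let $f=\min(\rho,t)$. The triangle inequality gives $f(U)+f(Uu)\ge t$. Hence $t\le2\,\mathbb Ef(U)+t^2$, and $\mathbb E\rho(U)\ge t(1-t)/2\ge t/4$. ∎

### A.2 A Two-Ended Information Bound

Run a block encoder repeatedly, with

$$
S_0\sim\mu,\qquad W_t\sim q(\cdot|S_t),\qquad S_{t+1}=A_{t+1}\,g(W_t)\,S_t.
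$$

Every pair $(S_t,W_t)$ has the law of $(S,W)$. Put $Y=(A_{1:n},W_{0:n})$ and $\Lambda_n=I(S_0;Y)-I(S;W)$. For ordinary encoders this agrees with Section 2.2.

**Lemma 2.** *For $n\ge2$, let $\theta(u)=(1-\kappa\eta(u))^{(n-1)/2}$ and $b(s,w)=\int q(w|su)\,\theta(u)\,du$. Then*

$$
\Lambda_n\ge-\mathbb E\log b(S,W).
$$

*Proof.* **Step 1: a variational bound.** Given $S_0=s$, the density of $Y=y$ with respect to $\mathrm{Unif}(\mathcal A)^n\times\nu^{n+1}$ is

$$
p(y|s)=\prod_{t=0}^nq(w_t|c_t(y)s),
$$

where $c_t(y)\in G$ is the product of the moves before time $t$. For any conditional density $r(s|y)$ with respect to $\mu$, Gibbs' inequality gives $I(S_0;Y)\ge\mathbb E\log r(S_0|Y)$. Taking $r(s|y)$ proportional to $\sqrt{p(y|s)}$ yields

$$
I(S_0;Y)\ge-\mathbb E\log\int\prod_{t=0}^n\sqrt{\frac{q(W_t|S_tu)}{q(W_t|S_t)}}\,du.
$$

The integral is positive almost surely, and has mean at most one by Cauchy–Schwarz. So the right side is well defined.

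**Step 2: weighting the two ends.** Put $F_u(s,w)=\sqrt{q(w|su)/b(s,w)}$ and

$$
\Xi_u=F_u(S_0,W_0)\,F_u(S_n,W_n)\prod_{t=1}^{n-1}\sqrt{\frac{q(W_t|S_tu)}{q(W_t|S_t)}}.
$$

The variable $\log q(W|S)$ is integrable with mean $I(S;W)$, and $\log b$ is bounded because $\kappa<1$. By stationarity,

$$
I(S;W)-\mathbb E\log b=\tfrac12\sum_{t\in\{0,n\}}\mathbb E\log\frac{q(W_t|S_t)}{b(S_t,W_t)}.
$$

Subtracting this from the bound of Step 1 and applying Jensen's inequality gives

$$
\Lambda_n+\mathbb E\log b\ \ge\ -\mathbb E\log\int\Xi_u\,du\ \ge\ -\log\int\mathbb E\,\Xi_u\,du.
$$

It remains to prove that $\int\mathbb E\,\Xi_u\,du\le1$.

**Step 3: an operator estimate.** Define

$$
M_uh(s)=\int\sqrt{q(w|s)\,q(w|su)}\;h(g(w)s)\,d\nu(w),
$$

$$
f_u^-(x)=\mathbb E[F_u(S,W)\mid g(W)S=x],\qquad f_u^+(x)=\mathbb E[F_u(S,W)\mid S=x].
$$

Both $f_u^\pm$ have squared $L^2(\mu)$ norm at most $\mathbb EF_u^2$. Conditioning backwards from time $n$ gives

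$$
\mathbb E\,\Xi_u=\langle f_u^-,\ T(M_uT)^{n-1}f_u^+\rangle.
$$

The weights defining $M_uh(s)$ have total mass at most one. Cauchy–Schwarz and the substitution $x=g(w)s$ therefore give $\|M_uh\|^2\le\int\alpha h^2$, where

$$
\alpha(x)=\int\sqrt{q(w|g(w)^{-1}x)\;q(w|g(w)^{-1}xu)}\,d\nu(w).
$$

The function $x\mapsto\int q(w|g(w)^{-1}x)\,d\nu(w)$ is the density of $g(W)S$, which is one. Hence $\alpha\le1$ almost everywhere. Also $\int\alpha=1-\eta(u)$.

Let $\Pi$ be the projection onto constants. As quadratic forms, $T^2\le(1-\kappa)\mathrm{Id}+\kappa\Pi$. Therefore

$$
\|M_uT\|^2\le\|\sqrt\alpha\,T\|^2=\|\sqrt\alpha\,T^2\sqrt\alpha\|\le1-\kappa+\kappa\int\alpha=1-\kappa\eta(u).
$$

It follows that $\mathbb E\,\Xi_u\le\theta(u)\,\mathbb EF_u^2$. Integrating over $u$ gives $\mathbb E[b/b]=1$, as required. ∎

### A.3 Packing and Small Balls

In this subsection $\phi$ is an ordinary finite-rate encoder. Constants depend only on $G$ and $\mathcal R$. We use two published results.

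**Width theorem** (Liokumovich et al., 2022, Theorem 1.6; Papasoglu, 2020). For every integer $d\ge1$ there is $c_d>0$ with the following property. Let $X$ be a compact metric space. Suppose every ball of radius $t$ in $X$ can be covered by balls whose radii satisfy $\sum_ir_i^d<c_dt^d$. Then for every $t'>t$ there is a continuous map from $X$ to a $(d-1)$-dimensional simplicial complex whose fibers have diameter less than $t'$.

**Lebesgue's covering theorem.** Every continuous map from $[0,1]^d$ to a $(d-1)$-dimensional simplicial complex has a fiber that meets two opposite faces.

**Lemma 3.** *There are $\varepsilon_0,c>0$ such that the following holds whenever $L_{\mathcal R}(\phi)\le\varepsilon_0$. For all $r>0$ and $0<t\le\varepsilon_0$, there are $M\ge c(t/r)^d$ points $u_1,\dots,u_M$ with $\rho(u_j)\le t$ and $\rho(u_i^{-1}u_j)>2r$ for $i\ne j$.*

*Proof.* Using a local section of $G\to G/G_{\mathcal R}$, fix a continuous map $\psi:[0,1]^d\to G$ whose values lie in distinct cosets. The function $D(u)=\mathbb E|\mathcal R(S)-\mathcal R(Su)|$ is continuous and vanishes only on $G_{\mathcal R}$. By compactness, there is $\varepsilon_0>0$ such that $D(\psi(x)^{-1}\psi(y))\ge4\varepsilon_0$ whenever $x$ and $y$ lie on opposite faces. By (2), $D\le2L_{\mathcal R}(\phi)+\rho$. Hence

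$$
\rho(\psi(x)^{-1}\psi(y))\ge2\varepsilon_0\quad\text{for }x,y\text{ on opposite faces}.\tag{4}
$$

Let $X$ be the compact metric space obtained from $G$ by identifying points at pseudodistance zero. Take a maximal set $u_1,\dots,u_M$ in $\{\rho\le t\}$ with pairwise distances greater than $2r$. The balls of radius $3r$ about these points cover $\{\rho\le t\}$. By left invariance, every ball of radius $t$ in $X$ has such a cover.

Suppose $M(3r)^d<c_dt^d$. The width theorem then gives a map from $X$ to a $(d-1)$-dimensional complex with fibers of diameter less than $2\varepsilon_0$. By (4), its composition with $\psi$ has no fiber meeting opposite faces. This contradicts Lebesgue's theorem, so $M\ge3^{-d}c_d(t/r)^d$. ∎

Let $J_r(s,w)=\int_{\rho(u)\le r}q(w|su)\,du$. This is the posterior mass, given the code $w$, of the ball of radius $r$ about $s$.

**Lemma 4.** *If $L_{\mathcal R}(\phi)\le\varepsilon_0$ and $p=1/(2d+2)$, then $\mathbb E\,J_r(S,W)^p\le Cr^{dp}$ for all $r>0$.*

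*Proof.* Take the points of Lemma 3. The balls of radius $r$ about the points $su_j$ are disjoint, so $\sum_jJ_r(su_j,w)\le1$. By (1) and Markov's inequality, for every $\lambda\ge1$,

$$
\Pr\big(J_r(S,W)>\lambda r^d\big)\le t+\frac1M\sum_j\Pr\big(J_r(Su_j,W)>\lambda r^d\big)\le t+\frac1{c\lambda t^d}.
$$

With $t=\varepsilon_0\lambda^{-1/(d+1)}$, the right side is $O(\lambda^{-2p})$. Integrating this tail bounds the $p$-th moment of $J_r/r^d$. ∎

### A.4 The Scaling Law

**Proof of the lower bounds in Theorem 1.** The case $k=1$ is trivial, since $\log\kappa\le0$. For $k\ge2$, apply Lemma 2 with $n=k$, so that $\theta\le\exp(-\kappa(k-1)\eta/2)$.

- For a tokenizer, put $r=2/(\kappa(k-1))$. Since $\eta=\rho$, we have $\theta\le e^{-\rho/r}$.
- For a general encoder, put $r=2/\sqrt{\kappa(k-1)}$. Since $\eta\ge\rho^2/2$, we have $\theta\le e^{-(\rho/r)^2}$.

In both cases, splitting $G$ into shells of width $r$ gives $b\le\sum_{j\ge1}e^{-(j-1)}J_{jr}$. By subadditivity of $x\mapsto x^p$ and Lemma 4,

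$$
\mathbb E\,b^p\le\sum_{j\ge1}e^{-p(j-1)}\,C\,(jr)^{dp}\le C'r^{dp}.
$$

Jensen's inequality now gives

$$
\Lambda_k\ge-\mathbb E\log b\ge-\tfrac1p\log\mathbb E\,b^p\ge d\log(1/r)-C''.
$$

Substituting $r$ and using $k-1\ge k/2$ proves both bounds. ∎

**Proof of Proposition 1.** Every closed subgroup of a compact Lie group is the stabilizer of a vector in a finite-dimensional orthogonal representation (Mostow, 1957). Choose such a representation $\pi$ on $\mathbb R^N$ and such a vector $v$ for $G_{\mathcal R}$. Put $\iota(s)=\pi(s)v$.

Then $\iota(as)=\pi(a)\iota(s)$, and $\iota$ induces a smooth, hence bi-Lipschitz, embedding of $G/G_{\mathcal R}$. So $\mathcal R=\bar{\mathcal R}\circ\iota$ for a Lipschitz function $\bar{\mathcal R}$, which we extend to a Lipschitz map $\mathbb R^N\to[0,1]$. This is the exact DeepMDP.

The tokenizer $\phi_\delta=\delta\lfloor\iota/\delta\rfloor$, rounded coordinatewise, satisfies $\|\phi_\delta-\iota\|\le\delta\sqrt N$. Its reward error is therefore $O(\delta)$ everywhere, and $\|\phi_\delta(as)-\pi(a)\phi_\delta(s)\|\le2\delta\sqrt N$. ∎

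**Proof of the upper bounds in Theorem 1.** Invariant polynomials separate the orbits of a compact linear group. Hence $\iota(G)$ is a real algebraic set of dimension $d$. On a fixed real algebraic set of dimension $d$, any $j\ge1$ affine functions realize $O(j^d)$ sign vectors (Basu et al., 2005). All constants below are independent of $\delta$ and $k$.

*Tokenizers.* Use $\phi_\delta$. Given $Z_0$ and the actions, the point $\iota(S_t)=\pi(A_t\cdots A_1)\iota(S_0)$ lies in a known ball of radius $\delta\sqrt N$. This ball meets $O(1)$ grid hyperplanes. So $Z_{1:k}$ is determined by the signs of $O(k)$ known affine functions at $\iota(S_0)$. It takes $O(k^d)$ values, and therefore $\Lambda_k\le d\log k+O(1)$.

*Stochastic encoders.* Use $Z_t\sim\mathcal N(\iota(S_t),\delta^2\mathrm{Id})$. This encoder has finite rate and reward loss $O(\delta)$. Let $Q=\phi_{\delta/\sqrt k}(S_0)$. By the chain rule,

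$$
\Lambda_k\le H(\phi_\delta(S_0)\mid Z_0)+H(Q\mid\phi_\delta(S_0))+I(S_0;Z_{1:k}\mid Q,Z_0,A).
$$

The first term is $O(1)$, because the integer vector $\phi_\delta(S_0)/\delta-\lfloor Z_0/\delta\rfloor$ has bounded second moment. A cube of side $\delta$ meets $O(\sqrt k)$ hyperplanes of the finer grid, so the second term is at most $\frac d2\log k+O(1)$. For the third, predict $Z_t$ by $\mathcal N(\pi(A_t\cdots A_1)Q,\delta^2\mathrm{Id})$. This bounds it by

$$
k\,\mathbb E\|\iota(S_0)-Q\|^2/(2\delta^2)\le N/2.
$$

In both cases, take $\delta$ small enough that the reward loss is at most $\varepsilon$. ∎

### A.5 Tokenizers Without a Spectral Gap

**Proof of Theorem 2.** Let $n=\dim G$ and $c=1/\sqrt{2n}$.

**Step 1: almost invariant vectors of high frequency.** We claim that for every $\delta>0$ there are a finite-dimensional unitary representation $\pi$, a unit vector $v$ and a number $\omega\ge1/\delta$ such that

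$$
\|\pi(a)v-v\|\le\delta,\qquad\|d\pi(Y)\|\le\omega|Y|,\qquad\|d\pi(Y)v\|\ge c\,\omega|Y|\tag{5}
$$

for all $a\in\mathcal A$ and all $Y$ in the Lie algebra.

On the torus $\mathbb R^n/2\pi\mathbb Z^n$ we may use the standard metric. Dirichlet's theorem gives arbitrarily large integers $\omega$ for which every $\omega a$ is within $\delta$ of zero. Take $\pi(x)=\mathrm{diag}(e^{i\omega x_j})$ and $v=n^{-1/2}(1,\dots,1)$.

Now let $G$ be simple with $\kappa=0$. Since $e\in\mathcal A$, the spectrum of $T$ is bounded away from $-1$. So $1$ belongs to its spectrum on mean-zero functions. By the Peter–Weyl theorem, there are nontrivial irreducible representations $\pi_j$ and unit vectors $v_j$ with

$$
\delta_j:=\max_a\|\pi_j(a)v_j-v_j\|\to0.
$$

By density, a nontrivial irreducible representation has no nonzero vector fixed by $\mathcal A$. So each one occurs only finitely often in this sequence, and the Casimir eigenvalues $\omega_j^2$ tend to infinity. For every orthonormal basis $(Y_i)$ we have $-\sum_id\pi_j(Y_i)^2=\omega_j^2\,\mathrm{Id}$. This gives the second inequality in (5).

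The nonnegative quadratic forms $Q_j(Y)=\|d\pi_j(Y)v_j\|^2/\omega_j^2$ have trace one. They also satisfy

$$
\big|Q_j(\mathrm{Ad}_aY)^{1/2}-Q_j(Y)^{1/2}\big|\le\delta_j|Y|.
$$

Every limit point is therefore $\mathrm{Ad}(G)$-invariant. Since the adjoint representation is irreducible, it equals $|Y|^2/n$. So the third inequality holds for large $j$.

**Step 2: a hash that separates nearby states.** Put $F(s)=\pi(s^{-1})v$ and $r=c/(2\omega)$. By (5), $F$ is $\omega$-Lipschitz and $\|F(as)-F(s)\|\le\delta$. Write $y=\exp(Y)s$ with $|Y|=\mathrm{dist}(s,y)$. Taylor's formula gives

$$
\|F(y)-F(s)\|\ge c\,\omega|Y|-\tfrac12\omega^2|Y|^2\ge c^2/4\qquad\text{when }r<|Y|\le2r.\tag{6}
$$

View the representation space as a real Euclidean space, and draw independent standard Gaussian vectors $w_1,\dots,w_m$ in it. Define

$$
\sigma(s)=\big(\mathbf 1[\langle w_j,F(s)\rangle\ge0]\big)_{j\le m}.
$$

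Call $s$ *bad* if some $y$ with $r<\mathrm{dist}(s,y)\le2r$ has $\sigma(y)=\sigma(s)$, and *good* otherwise. Badness is a Borel condition in $(s,w_1,\dots,w_m)$, being the projection of a $\sigma$-compact set.

Fix $s$, and fix $y$ in this annulus. By (6), the standard normal variables $\langle w_1,F(s)\rangle$ and $\langle w_1,F(y)\rangle$ have correlation at most $1-c^4/32$. So there is $p>0$, depending only on $n$, such that

$$
\Pr\big(\langle w_1,F(s)\rangle\ge0,\ \langle w_1,F(y)\rangle<-1\big)\ge2p.
$$

Let $B$ be the ball of radius $\tau/\omega$ about $y$. For $0<t\le\tau$, the set $F(B)$ is covered by $(C\tau/t)^n$ balls of radius $t$. Dudley's entropy bound then gives

$$
\mathbb E\sup_{y'\in B}|\langle w_1,F(y')-F(y)\rangle|\le C'\tau,
$$

where $C$ and $C'$ depend only on $G$. Take $\tau=p/C'$. By Markov's inequality, each $w_j$ separates $s$ from all of $B$ with probability at least $p$.

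The annulus is covered by $N_1$ such balls, where $N_1$ depends only on $G$. Hence

$$
\Pr(s\text{ is bad})\le N_1(1-p)^m.\tag{7}
$$

**Step 3: the tokenizer.** Call good states $s$ and $y$ equivalent if $\sigma(s)=\sigma(y)$ and $\mathrm{dist}(s,y)\le r$. Goodness makes this relation transitive. Distinct classes with the same hash are at least $r$ apart, so there are finitely many classes.

Give each class its own token. Give further tokens to the bad states, according to their Voronoi cell for a maximal $r/2$-separated subset of $G$. Every cell of this tokenizer has diameter at most $r\le\delta$, so its reward loss is $O(\delta)$.

Given $(Z_0,A_1)$, the state $S_1$ lies in a known ball of radius $r$. By volume comparison, $Z_1$ then has at most $N_22^m$ possible values, where $N_2$ depends only on $G$.

Let $\mathcal E$ be the event that $S_0$ and $S_1$ are both good and have the same hash. Actions preserve distances, so on $\mathcal E$ the token $Z_1$ is a function of $(Z_0,A_1)$. A random hyperplane separates two unit vectors at distance at most $\delta$ with probability at most $\delta$. Together with (7), this shows that we can fix $w_1,\dots,w_m$ so that

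$$
\Pr(\mathcal E^c)\le\chi:=2N_1(1-p)^m+m\delta.
$$

Let $h_2$ be the binary entropy function. When $\chi\le1/2$,

$$
\ell_1=H(Z_1\mid Z_0,A_1)\le h_2(\chi)+\chi\,(m\log2+\log N_2).
$$

Take $\delta=2^{-m}$ and let $m\to\infty$. Both losses tend to zero. The last assertion of the theorem follows from $\Lambda_k\le k\ell_1$. ∎

### A.6 Local Loss Bounds

Apply Lemma 2 with $n=2$. Since $-\log b\ge1-b$ and $1-\sqrt{1-x}\ge x/2$, we obtain $\Lambda_2\ge\frac\kappa2\,\mathbb E\eta(U)$. Lemma 1 then gives

$$
\Lambda_2\ge\frac{\kappa(\rho^*)^2}{256}\ \text{ for block encoders},\qquad\Lambda_2\ge\frac{\kappa\rho^*}{16}\ \text{ for tokenizers}.\tag{8}
$$

**Proof of Theorem 3.** Let $I_j=I(S_0;Z_{0:j-1}\mid A)$, so that $I_{j+1}-I_j=\ell_j$. Given $A$, any one state determines all the others. So $I_j$ is also the information about any one state in any $j$ consecutive codes.

Divide time into blocks of $h=k+m-1$ states. Let the output $W$ of a block consist of its $h-1$ internal actions and the $k$ codes whose windows lie inside it. Let $g(W)$ be the product of these actions. This defines a block encoder of rate $I_k$, and consecutive blocks follow the process of Appendix A.2.

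The codes of three consecutive blocks lie among $2h+k$ consecutive codes. For this block encoder, therefore,

$$
\Lambda_2\le I_{2h+k}-I_k\le2h\,\ell_k.
$$

The last code in $W$ predicts the reward of the last state with error $L_{\mathcal R}(\phi)$. So $\rho^*\ge\Delta(\phi)$ by (3), and (8) completes the proof. ∎

For the remaining proofs we use the inequality

$$
\langle f,Tf\rangle\le(1-\kappa)\|f\|^2+\kappa\Big(\int f\Big)^2.\tag{9}
$$

Applied to the indicator of a set $E\subset G$, it gives

$$
\Pr(S_0\in E,\ S_1\notin E)\ge\kappa\,\mu(E)(1-\mu(E)).\tag{10}
$$

**Proof of Theorem 4.** Since $\Lambda_2\le2\ell_1$, (8) gives $\ell_1\ge\kappa\rho^*/32$. The first bound now follows from (3).

For the second, write $\epsilon=L_{\rm TV}(\phi)$. Let $V_t$ be the measure of the cell containing $S_t$, and put

$$
V=\mu\{s:\phi(s)=Z_0,\ \phi(A_1s)=Z_1\}\le\min(V_0,V_1).
$$

We bound $\mathbb E[V/\sqrt{V_0V_1}]$ from both sides.

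*Upper bound.* Let $f_u(s)=\mathbf 1[\phi(s)=\phi(su)]/\sqrt{\mu(\text{cell of }s)}$. Its support has measure $1-\rho(u)$, and $u\mapsto\|f_u\|^2$ is the density of $U$. By (9), Cauchy–Schwarz and Lemma 1,

$$
\mathbb E\frac V{\sqrt{V_0V_1}}=\int\langle f_u,Tf_u\rangle\,du\le\int\|f_u\|^2(1-\kappa\rho(u))\,du\le1-\frac{\kappa\rho^*}8.
$$

*Lower bound.* The quantity $\mathbb E[1-V/V_0]$ is the probability that two states drawn independently from the same cell move to different cells under the same action. In that event one of them is mispredicted. Hence $\mathbb E[1-V/V_0]\le2\epsilon$.

Let $v$ be a median of $V_0$. Put $x_t=(1-V_t/v)_+$ and $y_t=(1-v/V_t)_+$. Each is positive with probability at most $1/2$. Both $(x_1-x_0)_+$ and $(y_0-y_1)_+$ are at most

$$
(1-V_1/V_0)_+\le1-V/V_0.
$$

The pair $(S_0,S_1)$ is exchangeable. Integrating (10) over level sets therefore gives $\mathbb E(x_1-x_0)_+\ge\frac\kappa2\mathbb Ex_0$ and $\mathbb E(y_0-y_1)_+\ge\frac\kappa2\mathbb Ey_1$. So $\mathbb Ex_0$ and $\mathbb Ey_1$ are at most $4\epsilon/\kappa$.

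Since $\sqrt{V_0/V_1}\ge(1-x_0)(1-y_1)$, we obtain

$$
\mathbb E\frac V{\sqrt{V_0V_1}}\ge\mathbb E\Big[\frac V{V_0}(1-x_0)(1-y_1)\Big]\ge1-2\epsilon-\frac{8\epsilon}\kappa\ge1-\frac{10\epsilon}\kappa.
$$

The two bounds give $\epsilon\ge\kappa^2\rho^*/80$, and (3) completes the proof. ∎

**Proof of Corollary 1.** A constant tokenizer has objective $L_0\le p$. Suppose $\phi$ has objective at most $L_0$, so that $\ell_1\le p/\beta$. Let $1-x$ be the measure of its largest cell. Then

$$
x\le1-\sum_z\Pr(Z_0=z)^2=\int\rho(u)\,du\le\rho^*\le\frac{32\,\ell_1}\kappa\le\frac{32\,p}{\kappa\beta}.
$$

Using the largest cell's reward prediction as a constant predictor shows that $L_{\mathcal R}(\phi)\ge L_0-x$.

Suppose $x>0$. By (10), with probability at least $\kappa x(1-x)$ the trajectory starts in the largest cell and leaves it. Given that cell and any action, every other token has conditional probability at most $x/(1-x)$. Hence

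$$
\ell_1\ge\kappa\,x(1-x)\log\frac{1-x}x.
$$

If $p$ is small enough in terms of $\kappa$ and $\beta$, this exceeds $x/\beta$. The objective of $\phi$ then exceeds $L_0$, a contradiction. So $x=0$, and $\phi$ is constant almost everywhere. ∎
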